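# What Univariate Forecasts Reveal to a Cross-Channel Head: An Exact Lag–Frequency Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

A univariate forecaster can be made multivariate by mixing its outputs across channels with a linear head. Such a head never sees the data, so we ask which part of a channel's past can be read from that channel's own forecasts. We answer this for a class of processes containing fractional Gaussian noise and fractional ARIMA models. Asymptotically, the forecasts act on the past as an ideal low-pass filter. Its cut-off is an explicit function of the lag, the look-back, the horizon and the precision, and does not depend on the process. With a long look-back, $q$ exact forecasts reveal the last $q/3$ observations in full and no earlier ones. At limited precision, each further observation costs $2\pi$ nats. We deduce the exact limiting risk of the head for any fixed number of channels that lead and lag one another.

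## 1 Introduction

Channel-independent models are strong baselines in multivariate forecasting, but they cannot use one channel to predict another. Ilbert et al. [1, 2] propose a simple remedy. A univariate model maps the last $d$ values of each of $T$ channels to $q$ forecasts, and a learned $qT\times qT$ matrix, the *head*, mixes all the forecasts.

Suppose that one channel leads another. The head can exploit this only if the leader's forecasts of its own future happen to encode the relevant part of its past. When $q<d$, something must be lost. We determine what survives.

**Our Approach.** We freeze each univariate model at the optimal linear forecaster and let its outputs reach the head with noise of size $\eta\ge0$. We then resolve the past by lag $j$ and frequency $\theta$. In the limit, a component is transmitted perfectly if

$$j^2\Big(1-\frac jd\Big)\Big(1+\frac jq\Big)\sin^2\frac\theta2$$

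lies below an explicit level determined by $(d,q,\eta)$. Otherwise it is lost entirely.

**Contributions.**

1. We prove this law for all relative growth rates of $d$, $q$ and $\log(1/\eta)$ (Theorem 1).
2. We compute the limiting test risk of the head and of the full multivariate linear forecaster (Theorem 2).
3. We obtain the two sharp thresholds $q/3$ and $\log(1/\eta)/2\pi$ (Corollary 1).

## 2 Related Work

**Adapters on Univariate Models.** The risk formulas of [1, 2] concern multi-task ridge regression, and the head is studied there experimentally. Other cross-channel corrections to univariate models appear in [3, 4]. Goffinet et al. [5] observe that a long-horizon forecaster retains smoother structure further into the past. The distributed Karhunen–Loève transform [6] optimizes what each channel sends. Here the messages are fixed by the forecasting task.

**Predictor Spaces.** The span of the forecasts is Akaike's predictor space, which has bounded dimension for ARMA processes [7]. For an infinite past and an infinite horizon, it is classical to ask whether this space is the whole past. The answer is a cyclicity condition for the backward shift [8, 9, 10]. This is the closest earlier result we know. It does not say which part of the past is reached at a given horizon or precision.

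**Hankel Matrices.** The optimal forecaster is a Hankel matrix times an inverse Toeplitz matrix (see, e.g., [11]). Results on canonical correlations [12] and on Hankel singular values [13, 14] measure how many directions pass through it. Our question is which directions pass.

Our formula was suggested by two exactly solvable structures: the tridiagonal matrices commuting with the Hilbert matrix [15, 16], and the saturated regions of discrete orthogonal polynomials [17]. Neither is available in our generality. The proof instead uses vector equilibrium problems and weighted polynomial inequalities [18, 19], a trace count in the spirit of Landau [20], and maximally flat filters [21].

## 3 Framework

**Notation.** On the unit circle $\mathbb T$ we write $z=e^{i\theta}$ and $dm=d\theta/2\pi$, and $\|\cdot\|_p$ is the norm of $L^p(m)$. The complex polynomials of degree less than $k$ form $\mathcal P_k$.

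### 3.1 Forecasting Model

Let $(x_i)$ be a real centered stationary process with autocovariance $r(k)=\int z^kS\,dm$. Identify $x_{-j}$ with $z^j$ in $\mathcal L=L^2(S\,dm)$, whose norm is $\|\cdot\|$. Then $z^jg$ is the output at time $-j$ of the filter with transfer function $g$.

Let $W$ be the orthogonal projection onto the window $\mathcal P_d$. The optimal forecasts are $\hat x_h=Wz^{-h}$ for $1\le h\le q$. Define $F:\mathbb C^q\to\mathcal L$ by $F\mathbf b=\sum_h b_h\hat x_h$.

The head receives $\hat x_h+\eta\varepsilon_h$, where $\eta\in[0,1]$ and $\varepsilon$ is independent white noise of unit variance. Its best linear estimate of $g\in\mathcal L$ has error

$$\min_{\mathbf b}\ \|g-F\mathbf b\|^2+\eta^2|\mathbf b|^2=\langle(I-K)g,g\rangle,\qquad K=F(F^*F+\eta^2)^{-1}F^*.\tag{1}$$

For $\eta=0$, $K$ is the projection onto the range of $F$.

### 3.2 Assumptions

**Assumption 1 (Fractional type).** We have $1/S\in L^1(m)$. There are a real polynomial $a(x)=\sum_i a_ix^i$ and a finite positive measure $\mu$ on $[0,1]$ such that

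$$\sum_i a_i\,r(k+i+1)=\int x^k\,d\mu(x),\qquad k\ge0.$$

For some $C>0$, every interval $U\subset[0,1]$ satisfies $\mu(U)\ge|U|^C/C$.

This covers fractional Gaussian noise with Hurst index different from $1/2$, and stationary invertible fractional ARIMA models with nonzero memory parameter. It is preserved by adding independent ARMA noise (Appendix A).

**Assumption 2 (High-dimensional asymptotics).** For a scale $n\to\infty$,

$$\frac dn\to d_0\in(0,\infty],\qquad \frac qn\to q_0\in(0,\infty],\qquad \frac{\log(1/\eta)}n\to\kappa\in[0,\infty],$$

and at least one of these limits is finite.

## 4 Main Theoretical Results

### 4.1 Performance Estimation

Put

$$\Pi(s)=s^2\Big(1-\frac s{d_0}\Big)\Big(1+\frac s{q_0}\Big),\qquad E_+=\sup_{(0,d_0)}\Pi,\qquad E_-=\sup_{(-q_0,0)}\Pi,$$

and $E^*=\min(E_+,E_-)$. For $0<y<E^*$, let $B(y)$ be the length of the component of $\{s\in\mathbb R:\Pi(s)<y\}$ containing $0$, and set $B(0)=0$. Define

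$$\Lambda(y)=\int_0^\infty B\Big(\frac y{\cosh^2(t/2)}\Big)dt,\qquad E=\sup\{y\in[0,E^*):\Lambda(y)\le\kappa\}.\tag{2}$$

On that component $\Pi(s)\ge s^2/4$, so $B(y)\le4\sqrt y$. Hence $\Lambda$ is finite, strictly increasing, and continuous in $(y,d_0,q_0)$. The level $E$ is therefore finite and continuous in $(d_0,q_0)$, including at infinite values.

The *visible band* at scaled lag $s$ is

$$J(s)=\{\theta:\Pi(s)\sin^2(\theta/2)<E\}\quad\text{for }0<s<d_0,$$

and $J(s)=\emptyset$ for other $s$.

**Theorem 1 (Lag–Frequency Law).** *Under Assumptions 1 and 2, let $j/n\to s\in\mathbb R\setminus\{0,d_0\}$. Then, for every $g\in\mathcal L$,*

$$z^{-j}Kz^jg\longrightarrow \mathbf 1_{J(s)}\,g\quad\text{in }\mathcal L.$$

*In particular, the error in estimating $x_{-j}$ from the forecasts tends to $\int_{J(s)^c}S\,dm$.*

Now consider $T$ channels $x^{(t)}_i=\xi^{(t)}_{i-\ell_t}$ with integer delays $\ell_t$. Here $\xi$ is a fixed stationary process with spectral density matrix $\mathbf S=(S_{tv})$. Let $\mathcal R_{t,h}$ be the least mean squared error for $x_h^{(t)}$ among linear functions of the $qT$ reported univariate forecasts.

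**Theorem 2 (Asymptotic Test Risk).** *Suppose that Assumption 2 holds, that each component of $\xi$ satisfies Assumption 1, and that $\mathbf S\succeq\epsilon_0\operatorname{Diag}(\mathbf S)$ for some $\epsilon_0\in(0,1]$. Fix $t$, and suppose that $(\ell_t-\ell_v-h)/n\to s_v\in\mathbb R\setminus\{0,d_0\}$ for every $v$. Then*

$$\mathcal R_{t,h}\longrightarrow\int\Big(S_{tt}-\mathbf S_{t\mathcal I}\,\mathbf S_{\mathcal I\mathcal I}^{-1}\,\mathbf S_{\mathcal It}\Big)dm,\qquad \mathcal I=\mathcal I(\theta)=\{v:\theta\in J(s_v)\}.$$

*The risk of the best linear predictor from the $T$ raw windows converges to the same expression with $\mathcal I=\{v:0<s_v<d_0\}$.*

The subtracted term is zero when $\mathcal I$ is empty. The proofs are in Appendices B–E.

### 4.2 Error Contribution Analysis

**Horizon Limit.** For exact forecasts, $E=E^*$. If $q_0<d_0<\infty$, the visible region has area $q_0$, one unit per forecast. Since $\Pi$ vanishes at $0$ and $d_0$, both the newest and the *oldest* lags are visible at every frequency. In between, only frequencies $|\theta|<2\arcsin\sqrt{E/\Pi(s)}$ survive.

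**Precision Limit.** If $\kappa<\sup_{y<E^*}\Lambda(y)$, noise shrinks the region to the level $\Lambda^{-1}(\kappa)$. If $\kappa=0$, nothing is visible at scale $n$, and the risk in Theorem 2 tends to the variance of the target.

**Corollary 1.** *Under Assumption 1, fix $s>0$.*

*(a) Let $\eta=0$, $q\to\infty$, $d/q\to\infty$ and $j/q\to s$. The visible band is $\{27s^2(1+s)\sin^2(\theta/2)<4\}$. The error for $x_{-j}$ tends to zero if and only if $s\le1/3$.*

*(b) Let $\eta\to0$, $\log(1/\eta)=o(\min(d,q))$ and $j/\log(1/\eta)\to s$. The visible band is $\{2\pi s|\sin(\theta/2)|<1\}$. The error for $x_{-j}$ tends to zero if and only if $s\le1/(2\pi)$.*

*Proof.* In (a) take $n=q$. Then $\Pi(s)=s^2(1+s)$ and $E=\Pi(-2/3)=4/27=\Pi(1/3)$. In (b) take $n=\log(1/\eta)$. Then $\Pi(s)=s^2$, $\Lambda(y)=2\pi\sqrt y$ and $\kappa=1$. In both cases apply Theorem 1, noting that $S>0$ almost everywhere. ∎

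## 5 Application to Multivariate Time Series Forecasting

**The regularized loss.** The loss of [1] penalizes the squared output of the head with weight $\lambda$. For frozen exact forecasts, its population minimizer is the optimal correction divided by $1+\lambda$. By Pythagoras, its risk is

$$\mathcal R_{t,h}+\Big(\frac\lambda{1+\lambda}\Big)^2\big(\mathcal R^{\rm uni}_{t,h}-\mathcal R_{t,h}\big).$$

The univariate risk $\mathcal R^{\rm uni}_{t,h}$ tends to $\int S_{tt}\,dm$ by Theorem 2 with one channel. This gives the limit for every $\lambda$.

**Other models.** For Gaussian data and noise, no nonlinear head does better. For $\eta>0$, the risk limits also hold for any univariate model whose output vector is within $o(\eta)$ of the optimal one in $L^2$. Indeed, an optimal head for either model has $\eta|\mathbf b|=O(1)$.

**Results.** Table 1 evaluates the limit law for exact forecasts at sizes used in [1]. Precision is a far tighter constraint than the horizon. Corollary 1(b) charges $2\pi/\log2\approx9.06$ bits per fully visible lag, so 24 bits correspond to fewer than three lags.

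*Table 1: The limit law at $d=512$ and $\eta=0$. These are values of the formula, not experiments.*

| $q$ | Newest lags fully visible | Oldest lags fully visible | Shortest period visible at lag 256 |
|---|---|---|---|
| 96 | 34.8 | 0.5 | 27.7 |
| 192 | 75.9 | 3.7 | 10.3 |
| 336 | 154.1 | 20.9 | 4.5 |
| 720 | all | all | 2 |

## 6 Conclusions and Future Work

A head placed on optimal forecasts of fractional processes sees a universal, sharply bounded region of lags and frequencies. At limited precision, it can exploit a long lead between channels only at low frequencies. Estimated forecasters, joint training and seasonal spectral singularities remain open.

# Appendix

## A Discussion of the Assumptions

For a polynomial $p$, let $L(p)=\int zp\,S\,dm$, so that $L(z^k)=r(k+1)$. Assumption 1 reads $L(ap)=\int p\,d\mu$. For $f\in\mathcal P_d$ we have $(F^*f)_h=L(z^{h-1}f)$. Together with Cauchy–Schwarz, this gives

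$$|F^*f|=\sup_{g\in\mathcal P_q}\frac{|L(fg)|}{\|g\|_2},\qquad \|f\|_1\le\|1/S\|_1^{1/2}\|f\|,\qquad \|f\|_\infty\le d\|f\|_1.\tag{3}$$

**Examples.** For $S=|1-z|^{-2\delta}$ with $0<|\delta|<1/2$, the standard Gamma-function formula for $r$ is a Beta integral:

$$r(k+1)=\frac{\sin\pi\delta}\pi\int_0^1x^{k+\delta}(1-x)^{-2\delta}dx.$$

Fractional Gaussian noise of index $\mathsf H$ has $S\asymp|\theta|^{1-2\mathsf H}$ and

$$r(k+1)=\mathsf H(2\mathsf H-1)\iint_{[0,1]^2}(k+u+v)^{2\mathsf H-2}du\,dv=\frac{\mathsf H(2\mathsf H-1)}{\Gamma(2-2\mathsf H)}\int_0^1\frac{x^k(1-x)^2\,dx}{x\log^{1+2\mathsf H}(1/x)}.$$

Both satisfy Assumption 1 with $a=\pm1$.

**Stability.** Multiplying $\mu$ by the square of a nonzero real polynomial preserves the mass bound. Indeed, each interval $U$ contains a subinterval whose length and distance from the roots are at least a constant times $|U|$.

Let $\tilde S=|b/e|^2S$, where $b,e$ are real polynomials of degree at most $N$ without zeros on $\mathbb T$. Put $\hat b=z^Nb(z)b(1/z)$, and define $\hat e$ likewise. Then $\hat e\tilde S=\hat bS$, so $\tilde L(a\hat e\hat bp)=\int p\,\hat b^2d\mu$.

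The functional $L'$ of an ARMA process vanishes on all multiples of some nonzero real polynomial $e$. Hence $(L+L')(ae^2p)=\int p\,e^2d\mu$.

## B The Equilibrium Problem

In Appendices B and C, $d_0$ and $q_0$ are finite, $E$ denotes an *arbitrary* level in $(0,E^*)$, and $\Lambda=\Lambda(E)$. Write $V_\nu(z)=\int\log|z-w|\,d\nu(w)$ and

$$A=A(E)=\int_0^{d_0}m\{\theta:\Pi(s)\sin^2(\theta/2)<E\}\,ds.$$

This formula defines a continuous function on $[0,E^*]$.

**Lemma 1.** *There are positive measures $\sigma$ on $[0,1]$ and $\tau_1,\tau_2$ on closed arcs $\Gamma_1,\Gamma_2\subset\mathbb T\setminus\{1\}$, and functions $u_i=V_\sigma+V_{\tau_i}+c_i$ with constants $c_i$, such that:*

1. *The masses are $A$, $d_0-A$ and $q_0-A$, and the potentials are continuous. Each $\tau_i$ has a bounded density and is invariant under conjugation.*
2. *$u_i=0$ on $\Gamma_i$, and $u_i<0$ on $\mathbb T\setminus\Gamma_i$.*
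3. *$u_1+u_2=-\Lambda$ on $[0,1]$.*
4. *At each $e^{i\theta}\in\Gamma_1$, the radial derivative of $u_1$ has limits from inside and outside the disc. They are, respectively, the left and right endpoints of the interval $\{s\in(0,d_0):\Pi(s)\sin^2(\theta/2)\ge E\}$.*

*Moreover, $A(E^*)=\min(d_0,q_0)$.*

*Proof.* **Inverse branches.** The quartic $\Pi$ has three real critical points, with critical values $E_-,0,E_+$. It therefore has four holomorphic inverse branches on the upper half-plane, continuous up to $\mathbb R$. Label them so that $s_1<s_2<0<s_3<s_4$ on $(0,E^*)$, and extend them to the lower half-plane by conjugation.

No branch is real at a nonreal $y$. By the sign of $\Pi'$, the imaginary parts of $s_1,s_3$ have the sign of $\operatorname{Im}y$, and those of $s_2,s_4$ have the opposite sign. The graph of $\Pi$ gives the boundary values:

- $s_1,s_2,s_3,s_4$ are real exactly on $(-\infty,E_-]$, $[0,E_-]$, $[0,E_+]$, $(-\infty,E_+]$, respectively.
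- $s_2=\bar s_3$ for $y<0$, $\ s_4=\bar s_3$ for $y>E_+$, and $s_1=\bar s_2$ for $y>E_-$.

The conjugate pairs form at the critical points. They persist because nonreal roots are simple.

**Cauchy transforms.** Let $y(z)=-4Ez/(1-z)^2$. This function maps the disc conformally onto $\mathbb C\setminus[E,\infty)$, the upper half-disc onto the lower half-plane, and $(0,1)$ onto $(-\infty,0)$. Also $y(1/z)=y(z)$ and $y(e^{i\theta})=E/\sin^2(\theta/2)$. Define

$$(\phi_1,\phi_2)=\begin{cases}(s_3\circ y,\,-s_2\circ y),&|z|<1,\\ (s_4\circ y,\,-s_1\circ y),&|z|>1,\end{cases}$$

and let $\Gamma_1=\mathbb T\cap\{y\le E_+\}$ and $\Gamma_2=\mathbb T\cap\{y\le E_-\}$.

The two sides of $\mathbb T$ are mapped to opposite sides of the real axis. By the conjugacy relations, $\phi_i$ is therefore holomorphic off $[0,1]\cup\Gamma_i$. At infinity, $\phi_1=d_0$ and $\phi_2=q_0$. The function $\phi_i/z$ is $O(|z|^{-1/2})$ at $0$, is $O(|z-1|^{-1/2})$ at $1$, and is bounded elsewhere.

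Cauchy's formula now gives $\phi_i(z)/z=\int(z-w)^{-1}d(\sigma+\tau_i)(w)$, with the positive measures

$$d\sigma=\frac{|\operatorname{Im}s_3(y(x))|}{\pi x}dx,\qquad d\tau_1=(s_4-s_3)\circ y\ dm,\qquad d\tau_2=(s_2-s_1)\circ y\ dm.$$

The measure $\sigma$ is the same for both $i$, because $\operatorname{Im}(-s_2)=\operatorname{Im}s_3$ for $y<0$. All three densities lie in $L^p$ for some $p>1$, so the potentials are continuous.

Fubini's theorem shows that $\tau_1$ has mass $d_0-A$, and the values at infinity give the other two masses. As $E\uparrow E^*$, one of the arcs shrinks to a point. Since both $d_0-A$ and $q_0-A$ stay nonnegative, $A(E^*)=\min(d_0,q_0)$.

**Potentials.** Choose $c_i$ so that $u_i(-1)=0$. In polar coordinates, $\rho\,\partial_\rho u_i=\operatorname{Re}\phi_i$ and $\partial_\theta u_i=-\operatorname{Im}\phi_i$. The first identity gives item 4.

On the upper half-circle, $-\operatorname{Im}\phi_i$ vanishes on $\Gamma_i$ and is positive off it. With the symmetry under conjugation, this gives item 2.

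On $(0,1)$ we have $\operatorname{Re}(\phi_1+\phi_2)=0$, so $u_1+u_2$ is constant on $[0,1]$. To find the constant, integrate from $-1$ to $0$ along $z=-e^{-t}$. There $y=E/\cosh^2(t/2)$ and $\phi_1+\phi_2=B(y)$, so the constant is $-\Lambda$. ∎

## C Polynomial Estimates

Take $d=\lfloor d_0n\rfloor$, $q=\lfloor q_0n\rfloor$ and $k=\lfloor An\rfloor$, and put $V=V_\sigma$. We write $X\lesssim Y$ for $X\le e^{o(n)}Y$, uniformly over $|z|\le2$ and over the polynomials involved.

### C.1 Discretization

Let $P,Q_1,Q_2$ have degrees $k,d-k,q-k$ and leading coefficients $1,e^{nc_1},e^{nc_2}$. Place their zeros at the quantiles $(l-\frac12)/\text{degree}$ of the normalized measures $\sigma,\tau_1,\tau_2$. By symmetry, $Q_i>0$ on $[0,1]$. For every zero $\zeta$ of $Q_i$,

$$|P|\lesssim e^{nV},\qquad |Q_i|+\Big|\frac{Q_i}{z-\zeta}\Big|\lesssim e^{n(u_i-V)},\tag{4}$$

$$|P(\zeta)Q_i'(\zeta)|\gtrsim1,\qquad Q_1Q_2\gtrsim e^{-n\Lambda-2nV}\ \text{ on }[0,1].\tag{5}$$

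To verify these, replace $\log|z-w|$ by $\log\max(|z-w|,\delta)$. The sums over the zeros, divided by $n$, then converge uniformly to the corresponding integrals, even if one zero is omitted. These integrals decrease uniformly to the potentials as $\delta\to0$, by Dini's theorem. This proves (4), and gives matching lower bounds on compact sets disjoint from the relevant support.

The zeros of $Q_i$ are $c/n$-separated for some $c>0$, because $\tau_i$ has a bounded density. Truncation therefore changes $n^{-1}\log|Q_i'(\zeta)|$ by

$$O\Big(n^{-1}\sum_{l\le\delta n/c}\log\frac{\delta n}{cl}\Big)=O(\delta).$$

Items 2 and 3 of Lemma 1 now give (5).

Let $f\in\mathcal P_d$ if $i=1$, or $f\in\mathcal P_q$ if $i=2$. Interpolating $f/P$ at the zeros of $Q_i$ yields

$$f=pQ_i+Pw,\qquad p\in\mathcal P_k,\qquad w=\sum_\zeta\frac{f(\zeta)}{P(\zeta)Q_i'(\zeta)}\,\frac{Q_i}{z-\zeta}.$$

By (4) and (5),

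$$|Pw|\lesssim\|f\|_\infty e^{nu_i}.\tag{6}$$

### C.2 An Envelope for Almost Orthogonal Polynomials

**Lemma 2.** *Every $f\in\mathcal P_d$ satisfies $|f|\lesssim\Delta\,e^{nu_1}$, where*

$$\Delta=\|f\|_\infty+e^{n\Lambda}\sup_{g\in Q_2\mathcal P_k}\frac{|\int fg\,d\mu|}{\|g\|_\infty}.$$

*Proof.* Write $f=pQ_1+Pw$. Let $M=\max_{[0,1]}|p|e^{-nV}$, attained at $x_0$. The function $\log|p|-nV$ is subharmonic off $[0,1]$ and bounded above at infinity. Hence $|p|\le Me^{nV}$ everywhere.

By continuity of $V$, we have $|p|\lesssim|p(x_0)|$ within distance $2/n$ of $x_0$. Cauchy's estimate for $p'$ then gives $|p|\ge|p(x_0)|/2$ on a subinterval of $[0,1]$ that contains $x_0$ and has length $e^{-o(n)}\le1/n$. By (5) and the mass bound on $\mu$,

$$\int|p|^2Q_1Q_2\,d\mu\gtrsim M^2e^{-n\Lambda}.$$

Put $g(z)=Q_2(z)\overline{p(\bar z)}$. Then $|g|\lesssim Me^{nu_2}$ by (4), so $\|g\|_\infty\lesssim M$. Using (6) and $u_1+u_2=-\Lambda$,

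$$\int|p|^2Q_1Q_2\,d\mu=\int fg\,d\mu-\int Pwg\,d\mu\lesssim\Delta Me^{-n\Lambda}.$$

Thus $M\lesssim\Delta$, and $|pQ_1|\lesssim\Delta e^{nu_1}$. Adding (6) finishes the proof. ∎

### C.3 Localization and Dimension

**Lemma 3.** *Let $f=f_n\in\mathcal P_d$ satisfy $\|f\|_1=O(1)$ and $|\int fg\,d\mu|\lesssim e^{-n\Lambda}\|g\|_\infty$ for all $g\in\mathcal P_q$. Let $j/n\to s\in(0,d_0)$. If $\chi$ is continuous with compact support in $\{\Pi(s)\sin^2(\theta/2)<E\}$, then $\int z^{-j}f\chi\,dm\to0$.*

*Proof.* Lemma 2 and (3) give $|f|\lesssim e^{nu_1}$. By a partition of unity, we may assume that $\chi$ is supported near one point $\theta_0$. If $e^{i\theta_0}\notin\Gamma_1$, then $f$ is exponentially small there, and we are done.

Otherwise, by item 4 of Lemma 1, $s$ is either below the inner radial derivative of $u_1$ or above the outer one. Put $G(\theta)=e^{-ij\theta}f(e^{i\theta})$. Since $u_1\le0$ on $\mathbb T$, there are $0<\rho<\delta$ and a choice of sign such that

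$$|G(\theta\pm it)|\lesssim e^{-\delta nt}\qquad\text{for }|\theta-\theta_0|\le3\rho,\ \ 0\le t\le\rho.$$

For $|\theta-\theta_0|\le\rho$, consider

$$\int_{-2\rho}^{2\rho}G(\theta+\zeta)\sqrt{n/\pi}\,e^{-n\zeta^2}d\zeta,$$

and move the contour to height $\pm\rho$. The horizontal side contributes $\lesssim e^{-n\rho(\delta-\rho)}$, and the vertical sides contribute $\lesssim e^{-3n\rho^2}$.

Hence $\int G\chi_n\,dm\to0$, where $\chi_n$ is the convolution of $\chi$ with this truncated Gaussian. Since $\chi_n\to\chi$ uniformly and $\|G\|_1=O(1)$, the claim follows. ∎

**Lemma 4.** *There is a subspace of $\mathcal P_d$ of dimension at least $d-k-\deg a$ on which $|F^*f|\lesssim e^{-n\Lambda}\|f\|$.*

*Proof.* Take all $f=a\tilde f$ with $\tilde f\in\mathcal P_{d-\deg a}$ and $\int\tilde fg\,d\mu=0$ for every $g\in Q_2\mathcal P_k$.

Exact division by a fixed linear factor increases $\|\cdot\|_\infty$ by at most a polynomial factor in $d$. This is immediate for a root off $\mathbb T$. For a root on $\mathbb T$, each coefficient of the quotient is bounded by the sum of the absolute values of the original coefficients. Thus $\|\tilde f\|_\infty\lesssim\|f\|$ by (3), and Lemma 2 gives $|\tilde f|\lesssim\|f\|e^{nu_1}$.

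For $g=pQ_2+Pw\in\mathcal P_q$, estimate (6) gives

$$|L(fg)|=\Big|\int\tilde fPw\,d\mu\Big|\lesssim e^{-n\Lambda}\|f\|\,\|g\|_\infty.$$

Since $\|g\|_\infty\le\sqrt q\,\|g\|_2$, the result follows from (3). ∎

## D Proof of Theorem 1

We return to Assumption 2 in full, with $E$ given by (2).

### D.1 Preliminaries

**The window.** If $0<s<d_0$, then $z^{-j}Wz^j\to I$ strongly, because trigonometric polynomials are dense in $\mathcal L$. If $s\notin[0,d_0]$, then $z^{-j}Wz^j\to0$ strongly. Indeed, the functions $z^i/S$ span a dense subspace, and $W(z^i/S)=0$ for $i\notin[0,d)$. Since $0\le K\le W$, this proves the theorem for $s\notin[0,d_0]$.

From now on $0<s<d_0$. Put $H=W-K$. Then $0\le H\le W$ and $\|F^*H\|\le\eta$, because $F^*H=\eta^2(F^*F+\eta^2)^{-1}F^*$ for $\eta>0$ and $F^*H=0$ for $\eta=0$. It suffices to prove two statements:

- **(V)** $\|Hz^jg\|\to0$ for $g$ supported in $J(s)$.
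- **(H)** $\|Kz^jg\|\to0$ for $g$ supported in $J(s)^c$.

**A filter.** For $0<\epsilon<1$ and $N=\lceil\epsilon n\rceil$, let

$$\omega(z)=4^{-N}\sum_{\epsilon N\le i\le N}\binom Ni(-1)^i(1-z)^{2i}(1+z)^{2N-2i}.$$

On $\mathbb T$, $z^{-N}\omega$ is the probability that a $\mathrm{Binomial}(N,\sin^2(\theta/2))$ variable is at least $\epsilon N$. So $\|\omega\|_\infty\le1$, and $z^{-N}\omega\to1$ locally uniformly on $\{\sin^2(\theta/2)>\epsilon\}$.

On $[0,1]$ we have $|\omega(x)|\le2^N(1-x)^{2\epsilon N}$. Consequently, for each $\kappa'<\infty$ there is $R\ge1/\epsilon$ such that, for large $n$,

$$x^{Rn}|\omega(x)|(1-x)^{-2}\le e^{-\kappa'n}\qquad\text{on }[0,1).\tag{7}$$

To see this, first choose a neighborhood of $1$ on which the power of $1-x$ suffices. Then choose $R$ to handle the rest of the interval.

Below, a subscript $1$ on $\Pi,\Lambda,E^*,J$ refers to auxiliary finite parameters $(d_1,q_1)$.

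### D.2 Visible Frequencies

We prove (V). By density, take $g=\bar\chi/S$ with $\chi$ continuous and compactly supported in $J(s)\setminus\{0\}$. Put $f=Hz^jg$. Then

$$\|f\|^2\le\langle Hz^jg,z^jg\rangle=\int z^{-j}f\chi\,dm,\qquad\|f\|_1=O(1),\qquad|F^*f|=O(\eta).$$

Choose $E'\in(0,E)$ with $\Pi(s)\sin^2(\theta/2)<E'$ on $\operatorname{supp}\chi$. Then choose $\kappa'$ with $\Lambda(E')<\kappa'<\kappa$. Let $\epsilon$ be small, and take $R$ from (7). Define auxiliary parameters and a splitting $f=f_{\rm lo}+f_{\rm hi}$ as follows.

- Put $q_1=q_0-3\epsilon$ if $q_0<\infty$, and $q_1=1/\epsilon$ otherwise.
- If $d_0<\infty$, put $d_1=d_0+3\epsilon$ and $f_{\rm hi}=0$.
- If $d_0=\infty$, put $d_1=2R+3\epsilon$ and let $f_{\rm lo}$ be a de la Vallée Poussin mean of $f$. Then $\deg f_{\rm lo}\le2\lceil Rn\rceil$, $\|f_{\rm lo}\|_1\le3\|f\|_1$, and $z^{\lceil Rn\rceil}$ divides $f_{\rm hi}$.

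As $\epsilon\to0$, $(d_1,q_1)\to(d_0,q_0)$. We may therefore fix $\epsilon$ so that $R>s$, $E'<E_1^*$ and $\Lambda_1(E')<\kappa'$, and so that on $\operatorname{supp}\chi$ we have $\sin^2(\theta/2)>\epsilon$ and $\Pi_1(s+\epsilon)\sin^2(\theta/2)<E'$.

For large $n$, $\omega f_{\rm lo}\in\mathcal P_{\lfloor d_1n\rfloor}$. Also, $a\omega p\in\mathcal P_q$ for every $p\in\mathcal P_{\lfloor q_1n\rfloor}$. Since $|f_{\rm hi}(x)|\le\|f_{\rm hi}\|_1x^{Rn}/(1-x)$, estimates (3) and (7) give

$$\Big|\int\omega f_{\rm lo}\,p\,d\mu\Big|\le|L(f\,a\omega p)|+\Big|\int\omega f_{\rm hi}\,p\,d\mu\Big|=O(e^{-\kappa'n})\|p\|_\infty.$$

Apply Lemma 3 with parameters $(d_1,q_1,E')$ and lag $j+N$. It yields $\int z^{-j-N}\omega f_{\rm lo}\chi\,dm\to0$. Since $z^{-N}\omega\to1$ uniformly on $\operatorname{supp}\chi$, we get $\int z^{-j}f_{\rm lo}\chi\,dm\to0$.

Finally, $z^{-j}f_{\rm hi}$ is bounded in $L^1$ and its Fourier support escapes to infinity. Its integral against $\chi$ therefore tends to zero as well. This proves (V).

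### D.3 Hidden Frequencies at Some Nearby Lag

**Lemma 5.** *Let $d_0,q_0$ be finite, with $d=\lfloor d_0n\rfloor$ and $q=\lfloor q_0n\rfloor$. For each $s\in(0,d_0)$ there are integers $j'=sn+o(n)$ such that $\|(I-H)z^{j'}g\|\to0$ for every $g$ supported in $J(s)^c$.*

*Proof.* We first show that

$$\operatorname{tr}H\ge n(d_0-A(E))-o(n).\tag{8}$$

If $E=E^*$, this follows from $\operatorname{rank}K\le\min(d,q)$ and $A(E^*)=\min(d_0,q_0)$.

If $E<E^*$, then $\kappa=\Lambda(E)$. Apply Lemma 4 at a level $E''\in(E,E^*)$. On the resulting subspace, $\langle Kf,f\rangle\le\eta^{-2}|F^*f|^2=o(1)\|f\|^2$. Hence $\operatorname{tr}H\ge n(d_0-A(E''))-o(n)$. Letting $E''\downarrow E$ gives (8).

The functions $e_i=z^iS^{-1/2}$, $i\in\mathbb Z$, form an orthonormal basis of $\mathcal L$. Put $\beta_i=\langle He_i,e_i\rangle\in[0,1]$. By D.1 and dominated convergence,

$$\sum_{i\notin[0,d)}\beta_i\le d-\sum_{0\le i<d}\|We_i\|^2=o(n).$$

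Let $\beta(t)=m(J(t)^c)$. This function is continuous on $(0,d_0)$ and has integral $d_0-A(E)$. Thus (8) gives

$$\liminf\int_0^{d_0}\beta_{\lfloor tn\rfloor}\,dt\ge\int_0^{d_0}\beta(t)\,dt.$$

On the other hand, (V) applied to $\mathbf 1_{J(t)}e_0$ gives $\limsup\beta_{\lfloor tn\rfloor}\le\|\mathbf 1_{J(t)^c}e_0\|^2=\beta(t)$ for each $t$. The two bounds force $\beta_{\lfloor tn\rfloor}\to\beta(t)$ in $L^1(0,d_0)$.

Hence $\beta_i=\beta(i/n)+o(1)$ uniformly outside a set of $o(n)$ indices. Within $o(n)$ of $sn$ there is then a run of non-exceptional indices whose length tends to infinity. Let $j'$ be its midpoint, so that $\beta_{j'+i}\to\beta(s)$ for each fixed $i$.

For $g=\mathbf 1_{J(s)^c}e_i$, this and (V) give $\langle Hz^{j'}g,z^{j'}g\rangle\to\|g\|^2$. Since $0\le H\le I$, it follows that $\|(I-H)z^{j'}g\|\to0$. Such $g$ span a dense subspace of $\mathbf 1_{J(s)^c}\mathcal L$. ∎

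### D.4 Hidden Frequencies at Every Lag

We prove (H). If $q_0=\kappa=\infty$, then $E=E_+$ and $J(s)^c$ is a null set, so we exclude this case. By density, it suffices to treat $g=ag_0$, with $g_0$ bounded and compactly supported in $\{\Pi(s)\sin^2(\theta/2)>E\}$.

Choose auxiliary parameters as follows.

- Put $d_1=d_0-4\epsilon$ if $d_0<\infty$, and $d_1=1/\epsilon$ otherwise.
- Put $q_1=q_0+4\epsilon$ if $q_0<\infty$. Otherwise put $q_1=R+4\epsilon$, with $R$ from (7) for $\kappa'=\kappa+1$.

Let $F_1,H_1$ be the operators with look-back $\lfloor d_1n\rfloor$, horizon $\lfloor q_1n\rfloor$ and noise $\eta/n$. This noise level has the same exponent $\kappa$. By continuity of the level (2), we can fix $\epsilon$ so that $0<s-2\epsilon<d_1$ and

$$\operatorname{supp}g_0\subset J_1(s-2\epsilon)^c\cap\{\sin^2(\theta/2)>\epsilon\}.$$

Lemma 5 provides $j'=(s-2\epsilon)n+o(n)$ such that $f=H_1z^{j'}g_0$ satisfies $\|f-z^{j'}g_0\|\to0$. Also $|F_1^*f|=O(\eta/n)$. Put

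$$\psi=z^{j-j'-N}a\,\omega.$$

This is a polynomial of degree at most $3\epsilon n+o(n)$, with $\|\psi\|_\infty=O(1)$. Hence $\psi f\in\mathcal P_d$ for large $n$, and $\|\psi f-z^jg\|\to0$.

Let $p\in\mathcal P_q$. If $q_0<\infty$, then $\psi p\in\mathcal P_{\lfloor q_1n\rfloor}$, and (3) gives $|L(\psi fp)|=O(\eta/n)\|p\|_2$.

If $q_0=\infty$, the same bound holds for the part of $p$ of degree below $Rn$. For the remaining part $p_{\rm hi}$, we have $|fp_{\rm hi}|\le\|f\|_1\|p\|_2\,x^{Rn}(1-x)^{-2}$ on $[0,1)$. So (7) gives

$$|L(\psi fp_{\rm hi})|\le\int|\omega fp_{\rm hi}|\,d\mu=O(e^{-(\kappa+1)n})\|p\|_2.$$

In both cases $|F^*(\psi f)|=O(\eta/n)$. If $\eta=0$, then $K(\psi f)=0$. Otherwise $\|K(\psi f)\|\le\eta^{-1}|F^*(\psi f)|\to0$. Thus $\|Kz^jg\|\to0$, which proves (H) and Theorem 1. ∎

## E Risk Estimation (Proof of Theorem 2)

Put $j_v=\ell_t-\ell_v-h$, and shift time so that the target is $\xi_0^{(t)}$. We work in $\bigoplus_vL^2(S_{vv}\,dm)$. The target is the constant function $\mathbf e_t$, and the forecast operator is $\mathbf F=\bigoplus_vz^{-j_v}F_v$.

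The true covariance is the quadratic form of the multiplication operator $\mathbf C=\operatorname{Diag}(\mathbf S)^{-1}\mathbf S$. On this space, $\mathbf C$ is self-adjoint and $\epsilon_0\le\mathbf C\le T$. With $\mathbf X=\mathbf C-I$, the variance explained by the head is

$$\max_{\mathbf b}\ 2\operatorname{Re}\langle\mathbf{Fb},\mathbf{Ce}_t\rangle-\langle\mathbf{XFb},\mathbf{Fb}\rangle-\langle(\mathbf F^*\mathbf F+\eta^2)\mathbf b,\mathbf b\rangle.$$

Let $\mathbf U=\mathbf F(\mathbf F^*\mathbf F+\eta^2)^{-1/2}$, using the pseudo-inverse if necessary. The maximum equals

$$\big\langle\mathbf U(I+\mathbf U^*\mathbf{XU})^{-1}\mathbf U^*\mathbf{Ce}_t,\ \mathbf{Ce}_t\big\rangle.\tag{9}$$

Since $\mathbf U$ is a contraction, the inverted operator is at least $\epsilon_0I$.

The identity $\mathbf U(I+\mathbf U^*\mathbf{XU})^{-1}\mathbf U^*=(I+\mathbf{UU}^*\mathbf X)^{-1}\mathbf{UU}^*$ shows that (9) depends on $\mathbf U$ only through

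$$\mathbf K=\mathbf{UU}^*=\bigoplus_vz^{-j_v}K_vz^{j_v}.$$

We may therefore replace $\mathbf U$ by $\mathbf K^{1/2}$.

By Theorem 1, $\mathbf K$ converges strongly to the projection $\mathbf P$ that keeps the coordinates in $\mathcal I(\theta)$, and so does $\mathbf K^{1/2}$. The inverses in (9) are uniformly bounded, so they also converge strongly. Hence (9) tends to

$$\big\langle\mathbf P(I-\mathbf P+\mathbf{PCP})^{-1}\mathbf{PCe}_t,\ \mathbf{Ce}_t\big\rangle=\int\mathbf S_{t\mathcal I}\mathbf S_{\mathcal I\mathcal I}^{-1}\mathbf S_{\mathcal It}\,dm.$$

Subtracting this from $\int S_{tt}\,dm$ proves the first claim. For the raw windows, replace each $K_v$ by $W_v$ and use the limits in D.1. ∎

## F Limitations

The theorems concern population risks with frozen optimal forecasters. In [1], the forecasters and the head are trained together on finite data, and joint training can change what the forecasts encode. The noise level $\eta$ is our addition to their architecture.

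The results are limits without rates. They exclude lags and horizons that are $o(n)$, so they do not rule out gains at short range. The threshold $q/3$ requires precision exponentially fine in $q$, as (2) quantifies. Finally, Assumption 1 excludes pure ARMA processes, whose forecasts span a space of bounded dimension.
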